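\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Imitation on a Social Network:\\ Collaborative Bandits at an Additive Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform recommends one of $m$ options in each of $N$ rounds and hears back only about the option it recommended. Its users differ in taste, arrive in any order, and may lie. It knows the social network that connects them. Christiano (2016) asked how such side information can be exploited in manipulation-resistant learning. With bandit feedback, existing methods give a set of honest users with boundary $\phi$ in the network a regret of about $\sqrt{m\phi N}$. \emph{Must the cost of finding a good option be multiplied by the cost of finding the users it suits?} We show that it need not be. On every network we obtain regret $\Ot(\sqrt{(m+\phi)N})$, and $\Ot(\sqrt{mT+(1+\phi)N})$ if the set accounts for only $T$ rounds. The losses are adversarial, the number of users enters only through logarithms, and no user has to appear twice. The first bound is optimal on every network up to logarithmic factors, and so is the second when $T\ge N/m$ and there are enough users. We assume that the adversary does not see what is recommended to honest users, and we prove that without this assumption the product $m\phi$ is unavoidable. The algorithm rests on the observation of Celis, Krafft and Vishnoi that a population which copies successful choices runs the multiplicative weights update (MWU) method without storing its weights. Our population consists of regions of the network, and a region subdivides when it has earned enough to pay for doing so.
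\end{abstract}

\section{Introduction}
A recommendation platform learns little from any one user. It has to pool experience across users, and pooling exposes it to those whose tastes differ and to those who report falsely. A natural goal, going back to Awerbuch and Kleinberg \cite{AK} and to Christiano \cite{Chr}, is that \emph{every} set of honest users should do almost as well as it would with its own best option, whatever the other users do.

With full feedback, $n$ users, $m$ options and $N$ rounds, Christiano obtains regret $O(\sqrt{(\log m+n)N})$. The term $n$ is the price of learning who belongs to the set, and it makes the bound empty when most users appear only once. One of his open problems is to lower this price using side information, and his example is a friendship network: friends tend to share tastes and to be honest or dishonest together. Another is to handle bandit feedback, where he expects the number of actions to multiply the number of users.

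We study the side-information problem under bandit feedback. Here the best bound we know of, due to Herbster, Pasteris, Vitale and Pontil \cite{HPVP}, does have the form of a product, $\Ot(\sqrt{m\phi N})$, where $\phi$ measures the size of a cut in the network. The reason is simple. The algorithm keeps a weight for every pair of an option and a region, and each weight needs its own exploration.

Celis, Krafft and Vishnoi \cite{CKV} showed that a group can run the MWU method with no table of weights. Each individual repeats two steps:
\begin{enumerate}
\item {\bf Sampling --} look at the choice of a random member of the group, and
\item {\bf Adopting --} take it up if it has recently done well.
\end{enumerate}
The popularity of an option then acts as its weight. For us the attraction is that an individual only ever evaluates the few options it has sampled. If the individuals are regions of the network, then no region needs to explore all $m$ options.

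\subsection*{Our Contribution.}
We answer two questions.
\begin{itemize}
\item \emph{What is the best regret that can be promised to every set of users with a small boundary?} Up to logarithmic factors it is $\sqrt{(m+\phi)N}$, on every network.
\item \emph{What has to be hidden to achieve it?} The recommendations made to honest users. If they are public, the regret is $\Omega(\sqrt{m\phi N})$.
\end{itemize}
Two ideas drive the upper bound.
\begin{itemize}
\item Whenever an honest region overlooks a good option, the popularity of that option grows, in expectation, in proportion to the regret incurred and to its current popularity. Popularity can double only logarithmically many times.
\item The right regions are not known in advance, and each new region has a start-up cost. We look for parts of a region that are badly served, using a test which \emph{makes a profit} whenever it finds one. The profit pays for splitting the region.
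\end{itemize}
Our bounds hold in expectation, and the logarithmic factor, which we have not optimized, is large.

\section{Model, Our Results and Overview}

\subsection{The Model}
The $n$ users are the vertices of a connected graph $G$ known to the learner. In round $t=1,\dots,N$ an adversary chooses a user $i_t$ and a loss vector $\ell_t\in[0,1]^m$. The learner sees $i_t$, recommends an option $I_t\in[m]$, and observes $\ell_t(I_t)$.

\paragraph{Coalitions.} A \emph{coalition} is a fixed set $H$ of users, unknown to the learner. Let $T_H$ be the number of rounds with $i_t\in H$. The regret of $H$ to an option $a$ is
\[ \Reg(H,a):=\E\sum_{t:\,i_t\in H}\big(\ell_t(I_t)-\ell_t(a)\big). \]
The members of $H$ are not assumed to have equal or similar losses.

\paragraph{The adversary.} An adversary is \emph{$H$-blind} if $(i_t,\ell_t)$ is a function of its own random bits and of the recommendations made earlier to users outside $H$. Thus the users outside $H$ may collude, adapt to everything they are shown, and report anything. (For such a user, $\ell_t(b)$ is what she would report if shown $b$.) An oblivious adversary is $H$-blind for all $H$ at once.

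\paragraph{Side information.} The \emph{boundary} of $H$ is its resistance-weighted cut size
\[ \phi(H):=\sum_{\text{edges } e \text{ leaving } H} R_{\rm eff}(e), \]
where $R_{\rm eff}(e)$ is the effective resistance between the endpoints of $e$ when all edges are unit resistors. It is at most the number of edges leaving $H$, and at most $n-1$.

\paragraph{Examples of the model.} Suppose an attacker creates many accounts but forms only $k$ friendships with honest users. Then the honest users have boundary at most $k$.

For an example with no attacker, let $G$ be a $\sqrt n\times\sqrt n$ grid, let each user arrive once, and let $H$ be a region with perimeter $O(\sqrt n)$. Any bound containing $\sqrt{nN}$ is trivial here. The product bound is sublinear only for $m\ll\sqrt n$. Ours is sublinear for all $m$ up to $n/\mathrm{polylog}(n)$.

\subsection{Our Results and Overview}
The notation $\Ot$ hides powers of $\log(nmN)$. Our main result is the following; see Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

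\emph{\textbf{Options and boundary contribute additively.} Given $\phi$ and $T$, a polynomial-time algorithm has $\Reg(H,a)=\Ot(\sqrt{mT+(1+\phi)N})$ for every option $a$, every $H$ with $\phi(H)\le\phi$, and every $H$-blind adversary with $\E T_H\le T$.}

The first term is what $H$ would pay if its membership were known. The second does not involve the number of options. We also improve on \cite{HPVP} for their benchmark, which assigns an option to each user. If the assignment has cut size $\phi$ and uses $r$ distinct options, our regret is $\Ot(\sqrt{r(m+\phi)N})$. Since $r\le\min\{m,\phi+1\}$, this is never worse than the product bound, up to logarithms, and it is better by a factor of about $\sqrt{\min\{m,\phi\}/r}$.

In the other direction we prove the following; see Theorem~\ref{thm:lower} and Proposition~\ref{prop:public}.

\emph{\textbf{The rate is optimal, and privacy is necessary.} On every sufficiently large network, and for $T\le N\le mT$, regret $\Omega(\sqrt{mT+\phi N})$ is unavoidable whenever this quantity is at most $T$. An adversary who sees all recommendations can force $\Omega(\sqrt{m\phi N})$.}

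We describe the proof informally for $T=N$ and $m\approx\phi$, ignoring logarithms. Let $L=N/\phi$. A standard step arranges the users on a line so that $H$ is a union of about $\phi$ intervals. We cut the line into \emph{cells}, each serving at most about $L$ rounds. Cells communicate only through a \emph{board}, a list of options that starts with one copy of each. A cell samples random entries of the board, tries them against what it is currently doing, and sometimes posts one that has done well. The number of copies of an option on the board is its MWU weight.

A cell contained in $H$ is called \emph{pure}. It works through a sequence of layers, each of which tries to improve slightly on the previous one by using sampled options. Either the layers together bring the regret down to $\sqrt L$, or some layer overlooks the comparator $a$. Such oversights make $a$ more popular, so their total cost is small.

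The main difficulty comes from \emph{mixed} cells, which straddle the boundary. They may carry most of the traffic, and a gain in such a cell may go entirely to users outside $H$. Writing them off costs $\phi L$, which leads at best to a rate of $N^{2/3}$. We therefore place \emph{scouts} on all dyadic subintervals of every cell, and we split the cell as soon as a scout finds an improvement. This protects honest intervals inside mixed cells. However, the learner cannot tell mixed cells from pure ones, so pure cells are split too, and the number of cells can far exceed $\phi$. We do not bound this number. Instead we arrange that a scout which causes a split has already reduced the cell's loss by more than the start-up cost of both halves.

\section{Related Work}
The view of imitation as an implicit MWU method is due to Celis, Krafft and Vishnoi \cite{CKV}, and was developed further by Lazarsfeld and Alistarh \cite{LA}. In both papers all individuals are honest and face the same rewards, and the analysis couples the finite population to an infinite one. We keep their two steps, the use of popularity as weight, and the floor on the popularity of every option. We replace the coupling by a count of doublings. The network question raised in \cite{CKV} is different from ours: there the network would restrict whom one may copy, while here it is a hint about who is alike.

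Awerbuch and Kleinberg \cite{AK} introduced collaborative bandits with Byzantine users. They assume that a constant fraction of the users are honest and that members of a coalition have equal expected losses, and they obtain polylogarithmic convergence time. Following the advice of a random peer also appears in the recommendation algorithm of \cite{APPT}. Our notion of regret is Christiano's \cite{Chr}. In the stochastic setting, Lee et al.\ \cite{Lee} obtain regret $\Ot(\sqrt{r^3(n+m)N})$ when the users form $r$ groups with identical mean rewards, and Lu and Zhang \cite{LZ} study the optimal regret in that model. These works use no network and rely on seeing each user many times.

Reducing a graph to a line and then to dyadic intervals is a known technique in online graph labeling \cite{HLP,CGVZ,HR}. It was brought to adversarial bandits in \cite{HPVP}, the work closest to ours. That paper bounds the total regret against an assignment of options to users, in terms of a version of the cut size that also allows a few exceptional users.

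We borrow three other ideas. Our combiner is the specialists algorithm of Freund, Schapire, Singer and Warmuth \cite{FSSW}. Competing with an alternative at very small cost relative to a baseline goes back to Even-Dar, Kearns, Mansour and Wortman \cite{EKMW}. Finally, our witnesses, which are evaluated but do not affect the other components, play a role like that of the passive experts of Peng and Rubinstein \cite{PR}.

\section{Technical Details and Proofs}

\subsection{Basic Facts}

\begin{theorem}[Freedman \cite{Fre}]\label{thm:freedman}
If a martingale starts at $0$, has increments at most $c$ in absolute value, and has total conditional variance at most $V$, then it ever reaches $x>0$ with probability at most $\exp(-x^2/(2V+2cx/3))$.
\end{theorem}

\begin{fact}[Kirchhoff; see \cite{LP}]\label{fact:kirchhoff}
A uniformly random spanning tree contains the edge $e$ with probability $R_{\rm eff}(e)$. In particular $\sum_e R_{\rm eff}(e)=n-1$.
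\end{fact}

\begin{fact}[{\cite[Theorem 5.1 and its proof]{ACFS}}]\label{fact:bandit}
Let $\tau\ge r\ge2$. Consider $r$ arms with independent Bernoulli losses of mean $\frac12$, except for one uniformly random arm with mean $\frac12-\frac14\sqrt{r/\tau}$. Over $\tau$ rounds, every bandit algorithm has expected regret at least $\sqrt{r\tau}/20$ to that arm.
\end{fact}

\paragraph{Parameters.} Let $\kappa:=C_0\lceil\log_2(2nmN)\rceil$ for a large absolute constant $C_0$. We take $C_0$ large enough for inequalities such as $16\kappa^5+64\kappa^4\le17\kappa^5$, and for $(nN\kappa)^{c}\,2^{-\kappa}\le1$ with the absolute constants $c$ that arise below. The algorithm takes a power of two $L\le N$ and a number $Q\ge\sqrt L$. It sets
\[ M:=\kappa^2Q,\qquad M':=\kappa^7M,\qquad \Gamma:=\kappa^6,\qquad \Lambda:=2\kappa^2,\qquad P:=m+\lceil\kappa^5N/L\rceil. \]
We assume $M\le N$, since otherwise our regret bound is trivial. For a distribution $p$ over options, $\ell_t(p)$ is its mean loss. We write $\E_t$ for expectation given the past and $(i_t,\ell_t)$.

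\paragraph{From the graph to a binary tree.} Draw a uniformly random spanning tree of $G$ and list the users in depth-first preorder. Halve this list recursively to get a binary tree with at most $\kappa$ levels. A \emph{node} always means a node of this binary tree, viewed as a set of users. A node is \emph{pure} if it is contained in $H$, and \emph{mixed} if it meets both $H$ and its complement. The maximal pure nodes are the \emph{pieces} of $H$. They partition $H$.

\begin{lemma}\label{lem:pieces}
The number $s$ of pieces satisfies $\E s\le1+2\kappa\phi(H)$.
\end{lemma}
\begin{proof}
In expectation $\phi(H)$ edges of the spanning tree leave $H$. The list is a subsequence of a walk that uses each tree edge twice. So in expectation at most $2\phi(H)$ consecutive pairs in the list are separated by $H$. Each mixed node contains such a pair, and each pair lies in at most $\kappa$ nodes. Every piece other than the root is a child of a mixed node, and a mixed node has at most one pure child.
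\end{proof}

We condition on the binary tree until the last step of the proof.

\subsection{The Sampling and Adopting Dynamics}\label{sec:dynamics}

The \emph{board} has $P$ positions. Initially the first $m$ hold the options $1,\dots,m$ and the rest are empty. A \emph{post} writes an option in the first empty position, or is discarded if there is none.

The components below live for one \emph{epoch}, a sequence of at most $h$ rounds where the \emph{horizon} $h$ is known when the epoch starts. Within an epoch, $\sum_{t\in v}$ ranges over its rounds with $i_t\in v$, and $T_v$ is the number of these rounds. Lemma~\ref{lem:trial} and Theorem~\ref{thm:panel} hold conditionally on the history before the epoch.

\subsubsection{Trials}
A \emph{trial} has a node $u$, a \emph{scale} $g$, an integer threshold $\theta$, and a \emph{baseline}, which is a distribution $b_t$ over options available at the start of each round $t\in u$.

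\paragraph{(1) Sampling.} The trial picks a uniformly random position of the board. It starts running once that position holds an option, which we call $o$.

\paragraph{(2) Adopting.} The trial keeps a counter $X$, initially $0$. In each round $t\in u$ while it runs, it performs at most one of two tests:
\begin{itemize}
\item with probability $(X+2)/g$, recommend a draw from $b_t$, and then increase $X$ by one with probability equal to the observed loss;
\item with probability $X/g$, recommend $o$, and then decrease $X$ by one with probability equal to the observed loss.
\end{itemize}
Let $\xi_t\in\{-1,0,1\}$ be the change in $X$. The \emph{tally} of a node $v\subseteq u$ is the running sum $\sum_{t\in v}\xi_t$. The trial \emph{succeeds}, and stops, when some tally reaches $\theta$. It may also be stopped from outside.

The tally of $u$ is $X$, so $0\le X\le\theta-1$ while the trial runs, and a test has probability at most $2\theta/g$. In a round in which it runs, define its \emph{cost} as $c_t:=X(\ell_t(o)-\ell_t(b_t))/g$, and let $c_t:=0$ otherwise. This is the expected extra loss caused by its tests, compared with recommending from $b_t$. In all rounds,
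\begin{equation}\label{eq:drift}
\E_t\xi_t\le-c_t+2/g,\qquad \E_t\xi_t^2\le2\theta/g .
\end{equation}

\begin{lemma}\label{lem:trial}
\begin{enumerate}
\item[(a)] $\E\sum_{t\in u}c_t\le2\,\E T_u/g$.
\item[(b)] For every node $v\subseteq u$, $\E\sum_{t\in v}c_t\le\kappa\theta+2h/g$.
\item[(c)] Let $\sigma$ be a round whose arrival is recognizable before the learner acts. With probability at least $1-\theta e^{-\kappa}$, there is no $\tau$ such that the trial runs without succeeding in all rounds $t\in u$ from $\sigma$ to $\tau$, and $\ell_t(b_t)-\ell_t(o)$ sums to at least $\kappa g$ over these rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
The tally of $u$ is nonnegative, so \eqref{eq:drift} gives (a). The set $u\setminus v$ is a disjoint union of at most $\kappa$ nodes, each with tally at most $\theta$. Hence the tally of $v$ is at least $-\kappa\theta$, and \eqref{eq:drift} gives (b).

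For (c), let $Y=X+1$ and $r_t=\ell_t(b_t)-\ell_t(o)$. Then $Y$ increases with probability $(Y+1)\ell_t(b_t)/g$, which lowers $1/Y$ by $1/(Y(Y+1))$. If $Y\ge2$, it decreases with probability $(Y-1)\ell_t(o)/g$, which raises $1/Y$ by $1/(Y(Y-1))$. So the expected new value of $1/Y$ is at most $(1-r_t/g)/Y\le e^{-r_t/g}/Y$. Therefore $\exp(\sum_{t\ge\sigma}r_t/g)/Y$, stopped when the trial stops, is a nonnegative supermartingale that starts at a value at most $1$. If $\tau$ exists, it reaches $e^\kappa/\theta$. The maximal inequality gives the claim.
\end{proof}

\subsubsection{Panels}
A \emph{panel} has a node $u$, a baseline $b_t$, and a scale $g$ with $16\Lambda M\le g\le h$. It runs $d$ trials with this node, baseline and scale, where
\[ \theta:=\lceil\Gamma h/g\rceil,\qquad d:=\lfloor M/\theta\rfloor . \]
We will always have $h\le L\le M^2/\kappa^4$. Hence $\Gamma\le\theta\le2\Gamma h/g\le M$, and so
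\begin{equation}\label{eq:d}
d\theta\le M,\qquad \frac{M}{4\Gamma}\le\frac{dh}{g}\le\frac M\Gamma .
\end{equation}
At most one trial performs a test in any round. The panel \emph{fires} when one of its trials succeeds, and then all its trials stop.

The panel also has a \emph{combiner}, which turns the trials into a single distribution. Index the trials by $j\in[d]$, and add a dummy index $0$ with $X_0=\xi_{0,t}=0$. There is a weight $W(v,j)$ for every node $v\subseteq u$ and $0\le j\le d$. Initially $W(u,0)=1-1/(\Gamma h)$, and the other weights share $1/(\Gamma h)$ equally. In round $t\in u$, let $\alpha_t(j)$ be the distribution proportional to $\sum_{v\ni i_t}W(v,j)$. The panel's \emph{output} is
\[ f_t:=b_t+\sum_{j\text{ running}}\alpha_t(j)\,\frac{X_j}{\theta}\,(\delta_{o_j}-b_t), \]
where $\delta_o$ is the point mass on $o$. In particular $f_t=b_t$ after the panel has fired. At the end of the round, with $\gamma:=4\kappa^2/\theta\le1$, each $W(v,j)$ with $v\ni i_t$ is multiplied by
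$e^{\gamma\xi_{j,t}}/\sum_k\alpha_t(k)e^{\gamma\xi_{k,t}}$. The combiner has no effect on the trials.

The \emph{gain} of the panel on a node $v\subseteq u$ is $Z(v):=\sum_{t\in v}(\ell_t(b_t)-\ell_t(f_t))$.

\begin{theorem}[A panel that fires has made a profit]\label{thm:panel}
\begin{enumerate}
\item[(a)] $\E Z(u)\ge\frac34g\,\Pr[\text{the panel fires}]-\dfrac{10g}{\kappa^4h}\,\E T_u$.
\item[(b)] $\E Z(v)\ge-g$ for every node $v\subseteq u$.
\item[(c)] With probability at least $1-e^{-\kappa}$, we have $Z(u)\ge g/2$ if the panel fires and $Z(u)\ge-g/2$ if it does not.
\end{enumerate}
\end{theorem}
We prove Theorem~\ref{thm:panel} in Section~\ref{sec:panel}.

\subsubsection{The algorithm}
The algorithm maintains a partition of the users into nodes called \emph{cells}, starting with the root alone. Each round is handled by the cell containing its user. A cell divides its rounds into consecutive epochs with horizons $1,2,4,\dots,L$. An epoch begins when its first round arrives, and it creates the following components afresh.

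\paragraph{Layers.} Let $g_k:=\frac h\Lambda(1-\frac1{2\Lambda})^{k-1}$ for $k\ge1$, and let $K$ be the number of $k$ with $g_k\ge16\Lambda M$. Then $0\le K\le\kappa^3$. Let $p^0_t:=\delta_1$. For $k\le K$, \emph{layer} $k$ has a panel on the whole cell with scale $g_k$ and baseline $p_t^{k-1}$. Its output is $p^k_t$.

The layer also has $d$ \emph{witnesses}. These are further trials with the same parameters as the $d$ trials of the panel. They are not part of the combiner and cannot make the panel fire, but they stop when it fires.

Put $q_k:=4M/g_k$. Summing the geometric series gives $\sum_{k\le K}q_k\le1/2$. Define
\[ b^*_t:=\sum_{k\le K}2q_k\,p_t^{k-1}+\Big(1-\sum_{k\le K}2q_k\Big)p^K_t . \]

\paragraph{Scouts.} For every node $u$ contained in the cell and every power of two $g\in[8\kappa M',h]$, there is a panel on $u$ with scale $g$ and baseline $b^*_t$. We call it a \emph{scout}.

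\paragraph{Recommending.} In each round a uniform \emph{lottery number} in $[0,1]$ decides which component acts. The following disjoint intervals are fixed for the epoch.
\begin{itemize}
\item In $[0,\frac12]$, layer $k$ has an interval of length $q_k$. Within it, each of the layer's $2d$ trials has a subinterval of length $2\theta/g_k$ for its tests. If the number falls in the layer's interval and no test is performed, we recommend from $p_t^{k-1}$. On the rest of $[0,\frac12]$ we recommend from $p^K_t$.
\item In $(\frac12,1]$, space is reserved for each level and scale, and is used by the scout of that level and scale whose node contains $i_t$. Each of its trials has an interval of length $2\theta/g$ for its tests. On one more interval, of length $M'/g$, we recommend from the scout's output. In all remaining cases we recommend from $b^*_t$.
\end{itemize}
The scouts fit, because they need total length at most $\kappa\sum_g2M'/g\le1/2$. All other random choices use bits private to the component making them. An observed loss is used only by the trial, if any, that performed a test. By construction,
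\begin{equation}\label{eq:loss}
\E_t\,\ell_t(I_t)=\ell_t(b^*_t)+\sum_{\text{trials}}c_t-\sum_{\text{scouts}}\frac{M'}{g}\big(\ell_t(b^*_t)-\ell_t(f_t)\big),
\end{equation}
where both sums are over components whose node contains $i_t$.

\paragraph{Posting and retiring.} Every witness and every trial of a scout has a coin with probability $h/L$ of heads. The cell is \emph{retired} at the first of the following events.
\begin{enumerate}
\item[(i)] A scout fires. The successful trial posts its option if its coin is heads.
\item[(ii)] A witness succeeds, it is among the first $\kappa$ witnesses of its layer to do so, and its coin is heads. It posts its option.
\item[(iii)] The epoch with horizon $L$ is completed.
\end{enumerate}
Retirement ends the current epoch. The cell is replaced by its two children, or by a fresh copy of itself if it is a leaf.

Components and weights can be created when they are first needed. A round then takes $\Ot(Q)$ arithmetic operations.

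\subsection{Main Result: Regret of Every Coalition}

\begin{theorem}\label{thm:main}
For every coalition $H$, every option $a$ and every $H$-blind adversary,
\[ \Reg(H,a)\le O(\kappa^{15})\left(\Big(1+\phi(H)+\frac{\E T_H}{L}\Big)Q+\frac{mL+N}{Q}\right). \]
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] Given $\phi$ and $T\le N$, the parameters can be set so that $\Reg(H,a)=\Ot(\sqrt{mT+(1+\phi)N})$ whenever $\phi(H)\le\phi$ and the adversary is $H$-blind with $\E T_H\le T$.
\item[(b)] Given $\phi$ and $r$, they can be set so that the following holds against oblivious adversaries. If a map $y$ from users to options takes at most $r$ values, and the edges on which it changes have total effective resistance at most $\phi$, then $\E\sum_t(\ell_t(I_t)-\ell_t(y(i_t)))=\Ot(\sqrt{r(m+\phi)N})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\psi=1+\phi$. Part (a) is trivial if $T<\psi$. Otherwise let $L$ be the largest power of two at most $T/\psi$, and let $Q=\sqrt{mT+\psi N}/\psi$.

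Part (b) is trivial if $N<\psi$. Otherwise let $L$ be the largest power of two at most $N/\psi$, let $Q=\sqrt{r(m+\psi)N}/\psi$, and sum the theorem over the level sets of $y$. Their boundaries sum to at most $2\phi$. There are at most $r$ of them, and also at most $\psi$ by Fact~\ref{fact:kirchhoff}, because every spanning tree connects them. In both cases $Q\ge\sqrt L$.
\end{proof}

Fix $H$, $a$ and the adversary. We first bound the total cost of overlooking $a$, and then treat pure and mixed cells in turn.

\subsubsection{Popularity as a multiplicative weight}

If the last epoch begun by a cell has horizon $h$, then the cell has handled at least $h$ rounds. Consequently,
\begin{equation}\label{eq:horizons}
\text{the horizons of a cell's epochs sum to at most twice the number of rounds it handles.}
\end{equation}

\begin{proposition}\label{prop:board}
With probability at least $1-e^{-\kappa}$, no post is discarded.
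\end{proposition}
\begin{proof}
An epoch consults at most $\kappa K+1\le2\kappa^4$ coins. By \eqref{eq:horizons}, the probabilities of heads of all consulted coins sum to at most $4\kappa^4N/L$. Reveal each coin when it is consulted. The number $S$ of heads then satisfies $\E e^S\le\exp(4(e-1)\kappa^4N/L)$. Markov's inequality gives $\Pr[S\ge\kappa^5N/L]\le e^{-\kappa}$.
\end{proof}

Let $V_t$ be the number of copies of $a$ on the board at the start of round $t$. It is nondecreasing and lies between $1$ and $N$. \emph{Phase} $\nu$ consists of the rounds with $2^\nu\le V_t<2^{\nu+1}$. There are at most $\kappa$ phases.

A \emph{team} is either the $d$ trials of a scout on a pure node (in any cell), or the $d$ witnesses of a layer in a pure cell. Consider a team with node $u$, scale $g$ and baseline $b_t$. It \emph{misses in phase $\nu$} if its epoch has a round $\tau$ in phase $\nu$ such that
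\begin{equation}\label{eq:miss}
\sum_{t\in u,\ t\le\tau,\ t\text{ in phase }\nu}\big(\ell_t(b_t)-\ell_t(a)\big)\ge\kappa g .
\end{equation}
For a team of witnesses we also require that, at the end of round $\tau$, the layer's panel has not fired and fewer than $\kappa$ witnesses have succeeded. A team \emph{misses} if it misses in some phase.

To sum over teams, label each possible component by its cell's node and copy number, its horizon, and its place in the epoch. There are $(nN\kappa)^{O(1)}$ labels. Each label determines $h$, $g$ and $d$. We draw the random bits for all labels in advance. A team that is never created does not miss.

\begin{lemma}\label{lem:popularity}
$\displaystyle\sum_{\text{teams}}g\,\Pr[\text{the team misses}]\le12\kappa\Gamma PL/M$.
\end{lemma}
\begin{proof}
Fix a phase $\nu$, a team, and a trial $j$ in it. Let $A_j$ be the event that $j$ writes $a$ on the board in a round with $V_t<2^{\nu+1}$. Each such write increases $V_t$. So at most $2^{\nu+1}$ of the events $A_j$ occur, over all trials of all teams.

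Define the \emph{muted run} to be the execution with the same random bits in which $j$ never starts running. It is independent of the position and the coin of $j$.

Until it succeeds, $j$ affects only its own state, the combiner of its scout if it has one, and recommendations to users in $u$. No other trial uses any of these. The adversary does not see them, because $u\subseteq H$. So the real and muted runs have the same users, losses, baselines, board and other trials up to the moment $j$ succeeds. If $j$ succeeds without retiring the cell, then $j$ is a witness, and the two runs continue to agree as long as fewer than $\kappa$ witnesses of its layer have succeeded. It follows that a miss in phase $\nu$ in the real run implies one in the muted run.

Let $B_j$ be the event that three things happen: the team misses in phase $\nu$ in the muted run, the position of $j$ is one of the first $2^\nu$ positions holding $a$ in the muted run, and the coin of $j$ is heads. By independence,
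\[ \Pr[B_j]\ge\frac{2^\nu}{P}\cdot\frac hL\cdot\Pr[\text{the team misses in phase }\nu]. \]
On $B_j$, let $\tau$ be the first round that certifies the muted miss. There are two cases.
\begin{itemize}
\item In the real run $j$ succeeds in some round $t\le\tau$. The runs agree until then, so its option is $a$ and $V_t<2^{\nu+1}$. If $j$ is a witness, it is among the first $\kappa$ to succeed. So it posts, and $A_j$ occurs unless the post is discarded.
\item In the real run $j$ has not succeeded by the end of round $\tau$. Then the runs agree through $\tau$. The position of $j$ was filled before phase $\nu$ began, so $j$ runs with option $a$ in all the rounds in \eqref{eq:miss}. By Lemma~\ref{lem:trial}(c), with $\sigma$ the first round of the epoch in phase $\nu$, this case has probability at most $\theta e^{-\kappa}$.
\end{itemize}
With Proposition~\ref{prop:board} we get $\Pr[B_j]\le\Pr[A_j]+(\theta+1)e^{-\kappa}$. Sum over all trials of all teams. The error terms total at most $1$, so
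\[ \sum_{\text{teams}}\frac{2^\nu}{P}\cdot\frac{dh}{L}\cdot\Pr[\text{the team misses in phase }\nu]\le2^{\nu+1}+1\le3\cdot2^\nu . \]
Now use $dh\ge Mg/(4\Gamma)$ from \eqref{eq:d}, and sum over the phases.
\end{proof}

\subsubsection{Pure cells}

\begin{proposition}\label{prop:witness}
For a layer of an epoch in a pure cell, the probability that $\kappa$ witnesses succeed before the panel fires is at most $2^{-\kappa}$.
\end{proposition}
\begin{proof}
Modify the execution so that this epoch neither posts nor ends early, and each of the layer's $2d$ trials runs until its own success or the end of the epoch. The modified execution agrees with the real one until the real panel fires or the real epoch ends. So it suffices to bound the probability that, in the modified execution, there are at least $\kappa$ successes and the first $\kappa$ are all by witnesses.

The inputs to these trials are the users, the losses, the board and the output of the previous layer. The cell is pure and does not post, so none of these inputs is affected by the $2d$ trials. Permuting the trials, together with their private bits and their lottery subintervals, therefore preserves the law of the execution. Their success times are thus exchangeable, and no two succeed in the same round. If $d<\kappa$ the event is impossible. Otherwise its probability is at most $\prod_{i<\kappa}\frac{d-i}{2d-i}\le2^{-\kappa}$.
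\end{proof}

Call an epoch of a pure cell \emph{bad} if, for one of its layers, the event in Proposition~\ref{prop:witness} occurs or the conclusion of Theorem~\ref{thm:panel}(c) fails. Define
\[ \Delta:=h\,\one[\text{the epoch is bad}]+\sum_{k\le K}2\Lambda g_k\,\one[\text{the witnesses of layer $k$ miss}]. \]

\begin{lemma}\label{lem:layers}
In every epoch of a pure cell, $\sum_t(\ell_t(b^*_t)-\ell_t(a))\le17\kappa^5M+\Delta$.
\end{lemma}
\begin{proof}
The claim is immediate for a bad epoch, so assume the epoch is not bad. Let $R_k:=\sum_t(\ell_t(p^k_t)-\ell_t(a))$ and $U_k:=\Lambda g_{k+1}$. Then $R_0\le h=U_0$ and $U_k=U_{k-1}-g_k/2$. The difference $R_{k-1}-R_k$ is the gain of the panel of layer $k$.

Suppose that $R_{k-1}\le U_{k-1}$ and the witnesses of layer $k$ do not miss. If the panel fires, it gains at least $g_k/2$, so $R_k\le U_k$. If it does not fire, then fewer than $\kappa$ witnesses succeed. As there is no miss, each phase contributes less than $\kappa g_k$ to $R_{k-1}$. Hence $R_k\le\kappa^2g_k+g_k/2\le U_k$ in this case too.

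So $R_k\le U_k$ holds up to the first layer $k_0$, if any, whose witnesses miss. For $k\ge k_0$ we have $R_k\le U_{k_0-1}+\sum_{i\ge k_0}g_i/2\le2\Lambda g_{k_0}$. Thus $R_k\le U_k+\Delta$ for all $k\le K$. By the definition of $b^*_t$, the sum in the lemma is at most
\[ \sum_{k\le K}2q_kU_{k-1}+U_K+\Delta\le8K\Lambda M+16\Lambda^2M+\Delta\le17\kappa^5M+\Delta.\qedhere \]
\end{proof}

We next bound the other terms of \eqref{eq:loss}. Let $v$ be a node contained in a cell of either kind, and consider the components of one epoch whose nodes lie inside $v$. Group their trials into families: two for each layer, and one for each level and scale of scouts. There are at most $3\kappa^3$ families, and in each round at most $d$ trials of a family are involved. By Lemma~\ref{lem:trial}(a) and \eqref{eq:d}, a family costs at most $2dh/g\le2M/\Gamma$ in expectation. So these trials cost at most $M$ in total. There are at most $\kappa^2$ pairs of a level and a scale, so Theorem~\ref{thm:panel}(a) gives
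\begin{equation}\label{eq:inside}
\E\Big[\sum_{\text{trials inside }v}\ \sum_tc_t-\sum_{\text{scouts on }u\subseteq v}\frac{M'}gZ(u)\Big]
\le M+\frac{10M'}{\kappa^2}-\frac34M'\,\Pr[\text{a scout inside $v$ fires}].
\end{equation}

\begin{lemma}\label{lem:pure}
The expected regret to $a$ in the rounds handled by pure cells is at most
\[ M'\big(s+2\kappa^4\,\E T_H/L\big)+\E\sum_{\text{epochs of pure cells}}\Delta . \]
\end{lemma}
\begin{proof}
Combine \eqref{eq:loss}, Lemma~\ref{lem:layers}, and \eqref{eq:inside} with $v$ equal to the cell. Apart from $\Delta$ and the negative term, an epoch contributes at most $17\kappa^5M+M+10M'/\kappa^2\le28M'/\kappa^2$. A cell has at most $\kappa$ epochs, so it contributes at most $M'/4$.

Let $F$ be the number of pure cells retired by a scout, and $F'$ the number retired in other ways. Every pure cell is a piece or replaces a retired pure cell. So there are at most $s+2F+2F'$ pure cells. Apart from the terms $\Delta$, the expected regret is at most
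\[ \E\Big[\frac{M'}4(s+2F+2F')-\frac34M'F\Big]\le\frac{M'}4\big(s+2\,\E F'\big). \]
At most $T_H/L$ pure cells are retired by rule (iii). An epoch ends by rule (ii) with probability at most $\kappa Kh/L$. By \eqref{eq:horizons}, $\E F'\le(1+2\kappa^4)\E T_H/L$, and the lemma follows.
\end{proof}

\subsubsection{Mixed cells}

\begin{lemma}\label{lem:mixed}
The expected regret to $a$ in the rounds with $i_t\in H$ that are handled by mixed cells is at most
\[ 17\kappa^5M's+2\kappa^2\sum_{\text{scout teams}}g\,\Pr[\text{the team misses}]. \]
\end{lemma}
\begin{proof}
The members of $H$ in a mixed cell form a union of pieces. Fix one such piece $v$ and one epoch of the cell, and sum \eqref{eq:loss} over $t\in v$.

Let $R:=\sum_{t\in v}(\ell_t(b_t^*)-\ell_t(a))\le h$. Suppose $R>16\kappa^3M'$, and let $g$ be the largest power of two at most $R/\kappa^2$. Then $8\kappa M'\le g\le h$, so there is a scout on $v$ with scale $g$. Some phase contributes at least $R/\kappa\ge\kappa g$ to $R$, so this scout misses. Also $R\le2\kappa^2g$. In every case, therefore,
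\[ R\le16\kappa^3M'+2\kappa^2\sum_{\text{scouts on }v}g\,\one[\text{the scout misses}]. \]

The components inside $v$ contribute at most $M+10M'/\kappa^2$, by \eqref{eq:inside}. It remains to consider components whose node strictly contains $v$. Their trials form at most $3\kappa^3$ groups, each a panel or the witnesses of a layer. By Lemma~\ref{lem:trial}(b) and \eqref{eq:d}, a group costs at most $d(\kappa\theta+2h/g)\le2\kappa M$ on $v$. There are at most $\kappa^2$ such scouts, and by Theorem~\ref{thm:panel}(b) the output of each costs at most $M'$ on $v$.

Apart from the misses, the epoch thus contributes at most $17\kappa^3M'$ on $v$. A mixed node is not a leaf, so it becomes a cell at most once. Hence $v$ lies in at most $\kappa$ mixed cells, each with at most $\kappa$ epochs. Summing over the pieces proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add Lemmas~\ref{lem:pure} and~\ref{lem:mixed}. There are at most $N$ epochs, and each is bad with conditional probability at most $2\kappa^32^{-\kappa}$. So bad epochs contribute at most $1$. A team that misses is charged at most $4\kappa^2g$, and it is charged only once. By Lemma~\ref{lem:popularity},
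\[ \Reg(H,a)\le18\kappa^5M's+2\kappa^4M'\,\frac{\E T_H}L+48\kappa^3\Gamma\,\frac{PL}M+1 . \]
Substitute $M=\kappa^2Q$, $M'=\kappa^9Q$ and $PL\le mL+2\kappa^5N$. Finally, average over the spanning tree using Lemma~\ref{lem:pieces}.
\end{proof}

\subsection{Lower Bounds}
Call a user \emph{light} if her edges have total effective resistance less than $4$. By Fact~\ref{fact:kirchhoff}, more than half of the users are light. Put $k:=\lfloor\phi/4\rfloor$. Any set of at most $k$ light users has boundary at most $\phi$. In the constructions below, unused rounds are given zero losses and go to a user outside the coalition.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $\phi\ge4$, $T\le N\le mT$ and $mT+\phi N\le T^2$. Let $G$ be any connected graph with $n\ge\phi N/T$. For every algorithm there are an oblivious adversary, an option $a$, and a coalition $H$ with $\phi(H)\le\phi$ and $T_H\le T$, such that $\Reg(H,a)=\Omega(\sqrt{mT+\phi N})$.
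\end{theorem}
\begin{proof}
Giving $T$ rounds to one light user yields $\Omega(\sqrt{mT})$ by Fact~\ref{fact:bandit}.

For the other term, let $r=\max\{2,\lceil N/T\rceil\}$, so that $r\le m$ and $r\le2N/T$. The assumptions give $kr\le n/2$ and $kr^2\le N$. Choose $kr$ light users and give each $\tau=\lfloor N/(kr)\rfloor\ge r$ rounds. Each faces an independent copy of the instance in Fact~\ref{fact:bandit} on the first $r$ options. The other options have loss $1$.

The other users' instances carry no information about a given user's instance. So each user has expected regret at least $\sqrt{r\tau}/20$ to her own best option. Fix the best options so that the total is at least $kr\sqrt{r\tau}/20$. Divide the users into at most $2r$ sets, each of size at most $k$ and with a common best option. Each set has at most $k\tau\le T$ rounds. One of them has regret at least $k\sqrt{r\tau}/40=\Omega(\sqrt{\phi N})$.
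\end{proof}

\begin{proposition}\label{prop:public}
Let $m\ge64$, $4\le\phi\le n$ and $N\ge\phi m$, and let $G$ be any connected graph. For every algorithm there are an adversary who sees all past recommendations, an option $a$, and a coalition $H$ with $\phi(H)\le\phi$, such that $\Reg(H,a)=\Omega(\sqrt{m\phi N})$.
\end{proposition}
\begin{proof}
Give each of $k$ light users $\tau=\lfloor N/k\rfloor\ge m$ rounds. Let $w=\lceil4\tau/m\rceil\le5\tau/m$ and $\varepsilon=1/(60\sqrt w)$. Draw independent uniform signs $\sigma(i,b)$. Option $b$ is \emph{fresh} for user $i$ until it has been recommended to her $w$ times. Its loss is Bernoulli with mean $\frac12-\varepsilon\sigma(i,b)$ while fresh, and with mean $\frac12$ afterwards. Draw $a$ uniformly and independently of the execution, and let $H=\{i:\sigma(i,a)=1\}$.

Fix a user $i$. Let $N_b\le w$ be the number of times she is recommended $b$ while it is fresh, and let $Y=\sum_b\sigma(i,b)N_b$. Let $J$ be the number of her rounds in which $a$ is fresh. Her contribution to the expected regret is $\varepsilon\,\E[\one[i\in H](J-Y)]$. At most $m/4$ options stop being fresh for her, so $\E[\one[i\in H]J]\ge\tau/4$.

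Flipping $\sigma(i,b)$ changes the law of the observations by a relative entropy of at most $16\varepsilon^2w$. By Pinsker's inequality, $\E[\sigma(i,b)N_b]\le\frac w2\sqrt{8\varepsilon^2w}$. Hence $\E Y\le\sqrt2\,mw/60\le\tau/8$. Let $\rho$ be the fraction of her signs that are positive. Since $|Y|\le\tau$,
\[ \E[\one[i\in H]Y]=\E[\rho Y]\le\tfrac12\E Y+\tau\,\E|\rho-\tfrac12|\le\frac\tau{16}+\frac{\tau}{2\sqrt m}\le\frac\tau8 . \]
So each user contributes at least $\varepsilon\tau/8=\Omega(\sqrt{m\tau})$. Sum over the $k$ users, and fix signs and an option $a$ that achieve the average.
\end{proof}

\section{Proof of Theorem \ref{thm:panel}}\label{sec:panel}
The combiner's update preserves the sum of the weights, so every weight stays at most $1$. Define
\[ \zeta_t:=\sum_j\alpha_t(j)\big(\xi_{j,t}+\gamma\xi_{j,t}^2\big). \]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\ln\sum_j\alpha_t(j)e^{\gamma\xi_{j,t}}\le\gamma\zeta_t$. Write $W_0$ for the initial weights. Taking the logarithm of the final value of $W(v,j)$ gives
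\begin{equation}\label{eq:mwu}
\sum_{t\in v}\zeta_t\ge\sum_{t\in v}\xi_{j,t}-\frac1\gamma\ln\frac1{W_0(v,j)} .
\end{equation}
There are at most $2n(d+1)$ weights, so $\ln(1/W_0(v,j))\le\kappa$. The subtracted term is therefore at most $\theta/(4\kappa)$. For $(v,j)=(u,0)$ it is at most $2/(\gamma\Gamma h)\le\theta/(\Gamma h)$.

Suppose the panel fires because the tally of trial $j$ on $v$ reaches $\theta$. The node $u$ is the disjoint union of $v$ and fewer than $\kappa$ other nodes. Apply \eqref{eq:mwu} to $(v,j)$, and to the other nodes with index $0$. Adding gives $\sum_{t\in u}\zeta_t\ge3\theta/4$. If the panel does not fire and $T_u\ge1$, apply \eqref{eq:mwu} to $(u,0)$. Applying it also to $(v,0)$ for an arbitrary node $v\subseteq u$, we obtain in all cases
\begin{equation}\label{eq:path}
\sum_{t\in u}\zeta_t\ge\frac{3\theta}4\,\one[\text{the panel fires}]-\frac{\theta\,T_u}{\Gamma h},
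\qquad\quad \sum_{t\in v}\zeta_t\ge-\frac{\theta}{4\kappa}.
\end{equation}

We now relate $\zeta_t$ to the gain. By the definition of $f_t$,
\[ \ell_t(b_t)-\ell_t(f_t)=-\frac g\theta\sum_j\alpha_t(j)\,c_{j,t}. \]
By \eqref{eq:drift}, $\E_t\zeta_t\le-\sum_j\alpha_t(j)c_{j,t}+(2+2\gamma\theta)/g$. Since $2+2\gamma\theta\le9\kappa^2$ and $\theta\ge\kappa^6h/g$,
\begin{equation}\label{eq:gain}
\ell_t(b_t)-\ell_t(f_t)\ge\frac g\theta\,\E_t\zeta_t-\frac{9g}{\kappa^4h}.
\end{equation}
Sum \eqref{eq:gain} over $t\in u$, take expectations, and use the first inequality in \eqref{eq:path}. This proves (a). Summing over $t\in v$ and using the second inequality gives $\E Z(v)\ge-g/(4\kappa)-9g/\kappa^4\ge-g$, which is (b).

For (c), consider the martingale $\sum_{t\in u}(\zeta_t-\E_t\zeta_t)$. Its increments are at most $4$ in absolute value. By convexity and \eqref{eq:drift}, $\E_t\zeta_t^2\le4\sum_j\alpha_t(j)\E_t\xi_{j,t}^2\le8\theta/g$. So its total conditional variance is at most $8\theta h/g\le8\theta^2/\Gamma$. As $\theta\ge\Gamma$, Theorem~\ref{thm:freedman} shows that it reaches $\theta/8$ with probability at most $e^{-\Gamma/1100}\le e^{-\kappa}$. If it does not, then \eqref{eq:path} and \eqref{eq:gain} give
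\[ Z(u)\ge g\Big(\frac34\,\one[\text{the panel fires}]-\frac18-\frac{10}{\kappa^4}\Big), \]
which proves (c). \qed

\section{Conclusion and Future Work}
We have determined, up to logarithmic factors, what a social network is worth to a manipulation-resistant bandit learner. The number of users is replaced by the boundary of the coalition, and this boundary adds to the number of options. Imitation makes the additive rate possible: an option found in one region reaches the others through its popularity, without each of them searching for it.

Several questions remain. The factor $\kappa^{15}$ is surely far from the truth, and a simpler algorithm would be needed in practice. Our tuning uses upper bounds on the boundary and the traffic of the coalition, and we have not determined the best tradeoff when these are unknown. We also rely on a trusted platform to run each cell, and it is open whether the users could do so themselves. Finally, we have treated only side information given by a graph. It would be interesting to know which other kinds, such as feature vectors or general priors over coalitions, admit an additive rate.

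\begin{thebibliography}{99}
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Competitive collaborative learning. \emph{COLT}, 2005.
\bibitem{APPT} B. Awerbuch, B. Patt-Shamir, D. Peleg and M. Tuttle. Improved recommendation systems. \emph{SODA}, 2005.
\bibitem{CKV} L. E. Celis, P. M. Krafft and N. K. Vishnoi. A distributed learning dynamics in social groups. \emph{PODC}, 2017. arXiv:1705.03414.
\bibitem{CGVZ} N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. \emph{JMLR}, 2013.
\bibitem{Chr} P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.
\bibitem{EKMW} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 2008.
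\bibitem{Fre} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{FSSW} Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. \emph{STOC}, 1997.
\bibitem{HLP} M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. \emph{NIPS}, 2008.
\bibitem{HPVP} M. Herbster, S. Pasteris, F. Vitale and M. Pontil. A gang of adversarial bandits. \emph{NeurIPS}, 2021.
\bibitem{HR} M. Herbster and J. Robinson. Online prediction of switching graph labelings with cluster specialists. \emph{NeurIPS}, 2019.
\bibitem{LA} J. Lazarsfeld and D. Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670, 2023.
\bibitem{Lee} C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesv\'ari. Context-lumpable stochastic bandits. \emph{NeurIPS}, 2023. arXiv:2306.13053.
\bibitem{LZ} C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
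\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{PR} B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. \emph{FOCS}, 2023. arXiv:2303.01673.
\end{thebibliography}

\end{document}
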